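# How Many Coordinates Does a Graph Neural Network Need on a Data Manifold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When point classification is recast as semi-supervised learning on a geometric graph, the embeddings of the data are used twice: they set the edge weights, and they are the node features. We ask how many of their coordinates the network has to read once the graph is built. For a closed connected $d$-dimensional manifold $\mathcal M\subset\mathbb R^F$, let $r(\mathcal M)$ be the least number of random linear coordinates from which manifold neural networks can approximate every continuous function. A network without the graph needs more than $d$. We prove that $r(\mathcal M)\le d$ with a single exception, the round sphere, which needs $d+1$. Two coordinates suffice if the principal curvatures are distinct and nonzero at one point, in one normal direction. One suffices if, in addition, the isometry group is finite. One coordinate also suffices for an open dense set of embeddings of any manifold. No layer needs more channels than the input, so a single neuron per layer is typically universal. These networks transfer to sampled graphs, where they come arbitrarily close to the Bayes error.

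## I. Introduction

A graph neural network (GNN) usually receives two separate sources of information, a graph and a signal on its nodes. In the pipeline of Deberaldini Netto, Wang and Ruiz [1], the two have the same origin. An autoencoder maps images to points on a manifold $\mathcal M\subset\mathbb R^F$. Distances between these points define a graph, and the points themselves are the node features. The continuum model of this pipeline is a manifold neural network (MNN) [2] whose input is the coordinate map of its own domain.

This construction is redundant, since the edge weights determine the points up to a rigid motion. Yet the network has only indirect access to them. It can diffuse a signal and apply nonlinearities, and from a constant input it computes only constants. Some coordinates must therefore be supplied, and the experiments in [1] supply between 64 and 1024. This raises the following question.

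> *Once the graph has been built from the embeddings, **how many of their coordinates** does the network still have to read?*

Without the graph, the obstacle is dimension: no continuous map from a closed $d$-manifold to $\mathbb R^d$ is injective. We show that the graph removes this obstacle on every manifold except the round sphere.

### A. Contributions

**A bound from the curvature at one point.** If the principal curvatures at some point and in some normal direction are nonzero and have multiplicities at most $m$, then $m+1$ random coordinates suffice. This is sharp for every $m$. If the isometry group is finite, $m$ suffice.

**The worst case and the typical case.** The round sphere needs $d+1$ coordinates, and every other manifold needs at most $d$. Each value from $1$ to $d+1$ occurs. The value is $1$ for generic embeddings, and for every embedding of a surface of negative Euler characteristic.

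**No additional width.** For a fixed input with $r$ channels, MNNs of width $r$ with two filter taps approximate everything that arbitrary MNNs do. On a typical manifold, a chain of single neurons reading one random coordinate is thus universal.

**Transfer to graphs.** One such network, independent of the graph size, classifies large sampled graphs with nearly the Bayes error.

## II. Related work

**Projections and embeddings.** Almost every linear map to $\mathbb R^{2d+1}$ is injective on $\mathcal M$ [3]. Barański, Gutman and Śpiewak [4] show that $d+1$ coordinates suffice if a null set is discarded. No pointwise decoder can do better (Section IV-C). Manifolds can also be parametrized by eigenfunctions, or by heat kernels centered at chosen points [5], [6], but an MNN is given neither. To our knowledge, the number of coordinates needed in the presence of the heat operator has not been studied.

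**Expressivity and width.** Keriven and Vaiter [7] describe the functions that wide GNNs compute on large random graphs, by closing the input under the limit operator and pointwise maps. The algebra $\mathcal A(f)$ below is the uniform counterpart of their space, and our problem is to decide when it contains everything. Wang and Zhang [8] prove that linear filters are universal on a finite graph if the spectrum is simple and the input contains every frequency. We need neither hypothesis.

One channel is known to match the Weisfeiler–Leman test in *separating* nodes [9], [10]. We borrow from this literature the idea of packing several values into the digits of one number, but we need approximation, which is stronger. For ordinary networks with monotone activations, universality requires more neurons per layer than inputs [11], [12], and the narrow constructions of [13], [14] use additional neurons. We use the linear regime of the activation as in [13], and near-identity layers as in [15].

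**Laplacian algebras.** Algebras of functions preserved by the Laplacian correspond to equidistant partitions. This was proved for spheres by Mendes and Radeschi [16] and extended to compact homogeneous spaces by Lin, Mendes and Radeschi [17]. That viewpoint, together with a theorem of Lange [18], underlies Appendix C. These works do not bound the number of coordinates needed to generate all functions on a submanifold.

## III. Background

### A. Coordinates and principal curvatures

Let $\mathcal M\subset\mathbb R^F$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$. Let $\mathcal X:\mathcal M\to\mathbb R^F$ be its coordinate map, written as a row vector. Each $w\in\mathbb R^F$ defines a coordinate $h_w=\mathcal Xw$, whose gradient is the tangential part of $w$.

A point $x$ is critical for $h_w$ exactly when $w\perp T_x\mathcal M$. The Hessian $H_{x,w}$ of $h_w$ at $x$ is then the shape operator. It is linear in $w$, and its eigenvalues are the principal curvatures in the direction $w$.

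We call the pair $(x,w)$ *nondegenerate* if $H_{x,w}$ is invertible. These are the points of the normal bundle at which $(x,w)\mapsto w$ is a local diffeomorphism. By Sard's theorem almost every $h_w$ is a Morse function, so nondegenerate pairs exist. Define

$$m(\mathcal M)=\min_{(x,w)\text{ nondegenerate}}\big(\text{largest multiplicity of an eigenvalue of }H_{x,w}\big)\in\{1,\dots,d\}.$$

### B. Manifold neural networks

Let $\mathcal L=-\operatorname{div}\nabla$ be the Laplace–Beltrami operator and let $S=e^{-\mathcal L}$. The operator $S$ is bounded from $L^2(\mathcal M)$ to $C(\mathcal M)$ and fixes constants. Write $0=\lambda_0<\lambda_1<\cdots$ for the distinct eigenvalues of $\mathcal L$. Let $E_j$ be the eigenspaces, $\Pi_j$ the orthogonal projections onto them, and $P_J=\sum_{j\le J}\Pi_j$. By unique continuation, an eigenfunction that vanishes to infinite order at a point is zero [19].

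An MNN with input $U_0=f\in C(\mathcal M,\mathbb R^r)$ consists of layers

$$U_\ell=\rho\Big(\sum_{k=0}^{K-1}S^kU_{\ell-1}W_{\ell k}+b_\ell\Big)\tag{1}$$

followed by a pointwise affine map to $\mathbb R$. This is the model of [1] with biases. The number $K$ is the number of *taps*. The *width* is the largest number of channels of $U_\ell$ for $\ell\ge1$.

### C. Heat algebras

A *heat algebra* is a uniformly closed subalgebra $\mathcal A\subset C(\mathcal M)$ that contains the constants and satisfies $S\mathcal A\subset\mathcal A$. Two points lie in the same *class* if every element of $\mathcal A$ agrees on them. By the Stone–Weierstrass theorem, $\mathcal A$ consists of all continuous functions that are constant on classes. We write $\mathcal A(f)$ for the smallest heat algebra containing the components of $f$.

**Proposition III.1.** *A heat algebra is invariant under every $\Pi_j$ and every $e^{-t\mathcal L}$, $t>0$. Its finite sums of eigenfunctions are dense in it. Its smooth elements are closed under $\mathcal L$ and under $\Gamma(a,b)=\langle\nabla a,\nabla b\rangle$.*

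*Proof.* Since $e^{-\lambda_j}$ is isolated in the spectrum of $S$, there are polynomials $\tau_N$ with $\tau_N(S)\to\Pi_j$ on $L^2$. For $a\in\mathcal A$, the functions $e^{\lambda_j}S\tau_N(S)a$ then converge uniformly to $\Pi_ja$. The series $e^{-t\mathcal L}a=\sum_je^{-t\lambda_j}\Pi_ja$ converges uniformly, and it tends uniformly to $a$ as $t\to0$. For smooth $a$ and $b$, we have $\mathcal La=\lim_{t\to0}(a-e^{-t\mathcal L}a)/t$ uniformly, and $2\Gamma(a,b)=a\mathcal Lb+b\mathcal La-\mathcal L(ab)$. ∎

We say that $\mathcal A$ has *full rank at $x$* if the gradients at $x$ of its smooth elements span $T_x\mathcal M$.

## IV. Classification from few coordinates

> **Setup**
> - The operator $S$ is that of $\mathcal M$, so it depends on all $F$ coordinates.
> - The network reads only $\mathcal XW$, where $W\in\mathbb R^{F\times r}$.
> - An input is *universal* if the outputs of MNNs on it are dense in $C(\mathcal M)$.
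> - $r(\mathcal M)$ is the least $r$ such that $\mathcal XW$ is universal for Lebesgue-almost every $W$.

**Assumption.** The activation $\rho$ is smooth, Lipschitz and not affine. Examples are tanh, the sigmoid, softplus and GELU.

### A. Width

We first identify what can be computed from a given input, and show that wide layers are not needed for it.

**Theorem IV.1 (No additional width).** *Let $f\in C(\mathcal M,\mathbb R^r)$. Every MNN output on $f$ lies in $\mathcal A(f)$. The outputs of two-tap MNNs of width at most $r$ are uniformly dense in $\mathcal A(f)$.*

*Proof.* The operator $S$ and all pointwise continuous operations preserve $\mathcal A(f)$. This gives the first claim.

For the second, let $\mathcal R$ be the $L^2$-closure of the outputs of two-tap MNNs of width at most $r$. By Lemmas A.1 and A.4,

$$u\in\mathcal R\ \Longrightarrow\ u+\epsilon Su\in\mathcal R\ \text{ and }\ \phi(u)\in\mathcal R\tag{2}$$

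for every real $\epsilon$ and every bounded Borel function $\phi$. Call a $\sigma$-algebra $\mathcal F$ *reachable* if $L^2(\mathcal F)\subset\mathcal R$.

*Step 1: $\sigma(f)$ is reachable.* Cut the range of each component $f_i$ into $N$ equal intervals, and let $\phi_i(f_i)\in\{0,\dots,N-1\}$ be the index of the interval. By Lemma A.4, a width-one network approximates $\phi_i(f_i)$ from $f_i$. Pad these $r$ networks to equal depth with layers that approximate the identity (Lemma A.1), and run them side by side. This gives $\sum_iN^i\phi_i(f_i)\in\mathcal R$.

This sum identifies the grid cell containing $f$, so by (2) every function of the cell is in $\mathcal R$. As $N$ varies, these functions are dense in $L^2(\sigma(f))$.

*Step 2: if $\mathcal F$ is reachable and $g$ is bounded and $\mathcal F$-measurable, then $\mathcal F\vee\sigma(Sg)$ is reachable.* It suffices to approximate $\sum_i\mathbf 1_{B_i}\psi_i(Sg)$, where $\{B_i\}\subset\mathcal F$ is a finite partition and the $\psi_i$ are bounded and Lipschitz.

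Choose an $\mathcal F$-measurable $g'$ that is uniformly close to $g$, takes finitely many values, and has disjoint sets of values on different $B_i$. For small $\epsilon>0$, the number $g'+\epsilon Sg'$ determines $g'$ by rounding. It therefore also determines $Sg'$ and the index $i$. By (2), $\sum_i\mathbf 1_{B_i}\psi_i(Sg')\in\mathcal R$. Now let $g'\to g$.

*Step 3: uniform approximation.* By induction, every function obtained from $f$ and $1$ by finitely many linear combinations, products and applications of $S$ is measurable for a reachable $\sigma$-algebra. Hence $\mathcal A(f)\subset\mathcal R$.

Let $g\in\mathcal A(f)$ be a finite sum of eigenfunctions. Then $g=Sg_0$ with $g_0\in\mathcal A(f)$. If outputs $u_N$ tend to $g_0$ in $L^2$, then $Su_N\to g$ uniformly. One more layer approximates $Su_N$ uniformly, by (5) in Appendix A. Such functions $g$ are dense by Proposition III.1. ∎

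An input $f$ is therefore universal exactly when $\mathcal A(f)=C(\mathcal M)$. Lemma B.2 shows that if this holds for one input $\mathcal XW$, then it holds for almost all inputs of that size. Choosing the coordinates carefully thus never lowers their number, and to bound $r(\mathcal M)$ we need only one good choice.

### B. The number of coordinates

**Theorem IV.2 (A curvature bound).** *For every $\mathcal M$, we have $r(\mathcal M)\le m(\mathcal M)+1$.*

*Proof.* Let $m=m(\mathcal M)$. Nondegeneracy and an upper bound on multiplicities are open conditions on $(x,w)$. By Lemma B.3, we can therefore choose a nondegenerate pair such that $H=H_{x,w}$ has multiplicities at most $m$, and $\{x\}$ is a class of every heat algebra containing $h=h_w$.

Choose $v_1,\dots,v_m\in T_x\mathcal M$ whose projections onto each eigenspace of $H$ span that eigenspace. Put $W=(w,v_1,\dots,v_m)$, and let $T$ be the space of gradients at $x$ of smooth elements of $\mathcal A(\mathcal XW)$. Since $\nabla h(x)=0$,

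$$\nabla\Gamma(h,a)(x)=H\,\nabla a(x)\tag{3}$$

for every smooth $a$. So $T$ is invariant under $H$, and hence under the spectral projections of $H$. It also contains $\nabla h_{v_i}(x)=v_i$. Thus $T=T_x\mathcal M$.

Lemma B.1 now gives $\mathcal A(\mathcal XW)=C(\mathcal M)$, and Lemma B.2 extends this to almost every $W$. ∎

The first coordinate marks a point. The others supply tangent directions there, from which the shape operator produces the remaining directions. Without continuous symmetry, one coordinate can be saved.

**Theorem IV.3 (A smaller bound without continuous symmetry).** *If the Riemannian isometry group of $\mathcal M$ is finite, then $r(\mathcal M)\le m(\mathcal M)$.*

*Proof.* Keep $m,x,w,h$ and $H$ as above. Choose $v_1,\dots,v_{m-1}\in T_x\mathcal M$ whose projections onto each eigenspace span a subspace of codimension at most one in it. Let $T_0$ be the smallest $H$-invariant space containing these vectors. Then $T_0^\perp$ has an orthonormal basis of eigenvectors $e_1,\dots,e_\nu$ with distinct nonzero eigenvalues $\kappa_1,\dots,\kappa_\nu$.

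Apply $\Gamma(h,\cdot)$ repeatedly to the $h_{v_i}$ and take linear combinations. By (3), this gives functions $a_1,\dots,a_{d-\nu}$ whose gradients at $x$ form an orthonormal basis of $T_0$. Also put $b_1=h$ and $b_{k+1}=\frac12\Gamma(h,b_k)$. In normal coordinates $\xi$ at $x$, induction gives

$$b_k(\xi)=b_k(0)+\tfrac12\langle H^k\xi,\xi\rangle+O(|\xi|^3).$$

Take the Jacobian matrix of $(a_1,\dots,a_{d-\nu},b_1,\dots,b_\nu)$ at $\xi=t(e_1+\dots+e_\nu)$, and divide its last $\nu$ rows by $t$. As $t\to0$, it tends to the block diagonal matrix with blocks $I$ and $(\kappa_j^k)_{k,j=1}^\nu$. The second block is an invertible Vandermonde matrix. So the Jacobian determinant is nonzero at some point $y$.

Now apply the same operations to the columns of an arbitrary $W\in\mathbb R^{F\times m}$, in place of $(w,v_1,\dots,v_{m-1})$. The Jacobian determinant at $y$ is a nonzero polynomial in $W$. Hence $\mathcal A(\mathcal XW)$ has full rank at $y$ for almost every $W$.

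By Lemma C.1, only countably many heat algebras have full rank at some point. Let $\mathcal B\ne C(\mathcal M)$ be one of them. The coordinates separate points, so $\{v:h_v\in\mathcal B\}$ is a proper subspace of $\mathbb R^F$. Almost every $W$ has its first column outside all of these subspaces. For almost every $W$, the only remaining possibility is $\mathcal A(\mathcal XW)=C(\mathcal M)$. ∎

We can now determine the extreme cases. A *round sphere* means a Euclidean $d$-sphere in an affine $(d+1)$-plane of $\mathbb R^F$.

**Theorem IV.4 (Typical, intermediate and worst cases).**

1. *Among the embeddings of a closed connected manifold in $\mathbb R^F$, those with $r(\mathcal M)=1$ contain a set that is open and dense in the $C^\infty$ topology.*
2. *For $1\le k\le d$, the product $\mathbb S^k\times(\mathbb S^1)^{d-k}$ of round spheres has $r(\mathcal M)=k+1$. On this product, MNNs of width at most $k$ are not dense in $C(\mathcal M)$, even if they read all of $\mathcal X$.*
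3. *A round sphere has $r(\mathcal M)=d+1$. Every other manifold has $r(\mathcal M)\le d$.*

*Proof.* *Part 1.* Consider the following condition.

> (C) For some nondegenerate pair $(x,w)$, the vectors $H_{x,w}^j\nabla\mathcal Lh_w(x)$, $0\le j<d$, span $T_x\mathcal M$.

The condition is open in $(x,w)$. By Lemma B.3, we may assume that $\{x\}$ is a class of $\mathcal A(h_w)$. This algebra contains $\mathcal Lh_w$, so it has full rank at $x$ by (3). Lemmas B.1 and B.2 show that (C) implies $r(\mathcal M)=1$.

Nondegenerate critical points persist under perturbation, and (C) involves only three derivatives of the embedding. So (C) is an open condition on embeddings.

For density, fix a nondegenerate pair with $|w|=1$, and replace $\mathcal X$ by $\mathcal X+\psi w^\top$ for a small smooth $\psi$. This adds $\psi$ to $h_w$ and adds $2\,dh_w\,d\psi+d\psi^2$ to the metric. A first perturbation, with $\psi=O(|\xi|^2)$ at $x$, makes the eigenvalues of $H_{x,w}$ distinct.

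A second perturbation, with $\psi=O(|\xi|^3)$, leaves $H_{x,w}$ unchanged and changes the metric by $O(|\xi|^3)$. It therefore adds $\nabla\mathcal L\psi(x)$ to $\nabla\mathcal Lh_w(x)$, and the added vector can be any small vector. Choose it so that the sum has a nonzero component along each eigenvector. Then (C) holds.

*Part 2.* Take a normal vector that gives the factors distinct nonzero principal curvatures. This shows $m(\mathcal M)\le k$, so $r(\mathcal M)\le k+1$.

Let $\theta$ denote the point of the factor $\mathbb S^k$. The operator $S$ multiplies all linear forms in $\theta$ by the same number, and it preserves the functions that do not depend on $\theta$. So a first layer with at most $k$ channels depends on $\theta\in\mathbb R^{k+1}$ through at most $k$ linear forms. The same is true of an input $\mathcal XW$ with at most $k$ columns.

In either case, some reflection of $\mathbb S^k$ preserves all these forms. Layers commute with isometries, so the reflection preserves the output. This gives $r(\mathcal M)>k$.

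The reflections form a compact set, so a uniform limit of such outputs is also invariant under some reflection. A function of $\theta$ made of narrow peaks of different heights at $k+1$ linearly independent points is invariant under none. This proves the claim about width.

*Part 3.* The sphere is the case $k=d$ of Part 2, whose proof does not depend on the center, the radius or the ambient space. Conversely, suppose $r(\mathcal M)>d$.

First let $d\ge2$. Theorem IV.2 gives $m(\mathcal M)=d$. Let $U$ be the nonempty open set of points that belong to a nondegenerate pair. At a point of $U$, the invertible shape operators are dense among all shape operators, and each is a multiple of the identity. So on $U$ the second fundamental form is $\langle\cdot,\cdot\rangle\eta$ for a normal field $\eta\ne0$.

A connected submanifold of dimension at least two with this property is an open part of a round sphere of radius $1/|\eta|$ [20, Ch. 1]. Thus $|\eta|$ is a positive constant on each component of $U$. By continuity, the boundary points of a component also lie in $U$. Each component is therefore closed, so $U=\mathcal M$, and compactness makes $\mathcal M$ a whole sphere.

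Now let $d=1$, and parametrize by arc length. Condition (C) fails. So wherever $\mathcal X''\ne0$, the vector $\mathcal X'''$ is orthogonal to a dense set of normals and is therefore tangent. It follows that $(|\mathcal X''|^2)'=2\langle\mathcal X'',\mathcal X'''\rangle=0$ everywhere. Hence $|\mathcal X''|$ is a constant $\kappa>0$ and $\mathcal X'''=-\kappa^2\mathcal X'$. This equation describes a circle. ∎

### C. Transfer to sampled graphs

Let $(x_i,y_i)_{i\ge1}$ be i.i.d., with $x_i$ uniform on $\mathcal M$ and labels $y_i\in\{1,\dots,C\}$. Let $R^*$ be the Bayes error. As in [1], let $[A_n]_{ij}=\exp(-|x_i-x_j|^2/2\sigma_n^2)$ for $i\ne j$, with zero diagonal. Define

$$L_n=\frac{2\operatorname{vol}(\mathcal M)}{(2\pi)^{d/2}(n-1)\sigma_n^{d+2}}\big(\operatorname{diag}(A_n\mathbf 1)-A_n\big).$$

The GNN associated with (1) has the same weights, with $S_n=e^{-L_n}$ in place of $S$.

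**Corollary IV.5 (Near-optimal node classification).** *Suppose that $\sigma_n\to0$ and $n\sigma_n^{d+2}/\log n\to\infty$. Let $r=r(\mathcal M)$. For almost every $W\in\mathbb R^{F\times r}$ and every $\epsilon>0$, there is a two-tap GNN of width at most $r$, independent of $n$, with the following property. On the node features $x_iW$, its output rounded to the nearest integer almost surely misclassifies a fraction at most $R^*+\epsilon$ of the nodes, for all large $n$.*

*Proof.* By Lusin's theorem, some continuous function equals the Bayes classifier outside a set of probability $\epsilon/2$. Theorem IV.1 gives a two-tap MNN of width at most $r$ within $1/4$ of this function. By the law of large numbers, it remains to show that the GNN converges to this MNN in the maximum norm over the nodes.

Let $g\in E_j$. Given $x_i$, the entry $[L_ng]_i$ is an average of $n-1$ independent terms of size $O(\sigma_n^{-d-1})$ and variance $O(\sigma_n^{-d-2})$. Their mean tends to $\mathcal Lg(x_i)$ uniformly in $x_i$, by the standard kernel expansion [21]. Bernstein's inequality, a union bound and the Borel–Cantelli lemma give $\|L_ng-\lambda_jg\|_\infty\to0$ almost surely.

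The matrices $e^{-tL_n}$ are stochastic, so

$$\|S_ng-Sg\|_\infty=\Big\|\int_0^1e^{-(1-t)\lambda_j}e^{-tL_n}(L_ng-\lambda_jg)\,dt\Big\|_\infty\le\|L_ng-\lambda_jg\|_\infty.\tag{4}$$

Both $S_n$ and $S$ are contractions in the maximum norm, and countably many eigenfunctions span a dense subspace of $C(\mathcal M)$. So almost surely the left side of (4) tends to zero for every continuous $g$. Since $\rho$ is Lipschitz, induction over the layers completes the proof. ∎

The corollary fails without the graph whenever $r\le d$. It suffices to see this for $r=d$. For almost every $W$, the image of $\mathcal XW$ has interior and so contains a regular value. This value has at least two preimages, because a map $\mathcal M\to\mathbb R^d$ has degree zero modulo two. Two disjoint open sets then map diffeomorphically onto the same ball. Give them different deterministic labels. Then $R^*=0$, while all classifiers that see only $xW$ have error above a fixed positive constant.

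## V. Examples

Table I collects exact values and bounds that follow from Section IV.

**Table I.** Number of coordinates needed. A pointwise network needs at least $d+1$ in every row.

| Manifold | $r(\mathcal M)$ |
|---|---|
| Round sphere $\mathbb S^d$ | $d+1$ |
| Round product $\mathbb S^k\times(\mathbb S^1)^{d-k}$ | $k+1$ |
| Distinct nonzero principal curvatures at one pair $(x,w)$ | $\le2$ |
| The same, with finite isometry group | $1$ |
| Any surface other than a round sphere | $\le2$ |
| Any surface of negative Euler characteristic | $1$ |
| Any closed curve other than a circle | $1$ |
| Generic embedding of any manifold | $1$ |

**Surfaces.** The proof of Theorem IV.4 shows that every surface other than a round sphere has $m(\mathcal M)=1$. A nonzero Killing field on a surface has only isolated zeros of index $+1$. So negative Euler characteristic forces a finite isometry group, and Theorem IV.3 applies in every codimension.

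**An input with one frequency.** Lawson [22] constructed embedded minimal surfaces of every genus in $\mathbb S^3\subset\mathbb R^4$. Their coordinates satisfy $\mathcal L\mathcal X=2\mathcal X$. A linear filter only rescales such an input, so criteria that require all frequencies, as in [8], do not apply. In genus at least two, one random coordinate and one neuron per layer are nevertheless universal.

## VI. Conclusions

Once the graph encodes the geometry of the data, the network typically needs to read one coordinate, whatever the intrinsic dimension. It needs more than $d$ only on the round sphere, and it never needs more channels than it reads.

These results concern approximation. They give no bound on depth or on the size of the weights, and no guarantee for training. In particular, our filters need not satisfy the unit-norm assumption in the generalization bounds of [1]. Corollary IV.5 uses a shrinking bandwidth and does not cover graphs with a fixed number of neighbors. Finally, we have not determined $r(\mathcal M)$ for every manifold. We do not know whether a finite isometry group alone forces $r(\mathcal M)=1$ when $d\ge3$.

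## Appendix A. Auxiliary Results for Theorem IV.1

For $u,v\in L^2(\mathcal M)$, write $u\rightsquigarrow v$ if $v$ is an $L^2$-limit of outputs of width-one, two-tap MNNs on the input $u$. The set of such $v$ is closed. These networks are Lipschitz maps of $L^2$, and they can be composed by absorbing the affine readout into the next layer. So $\rightsquigarrow$ is transitive.

There is a point $s_0$ at which $\rho'\rho''\ne0$ and the Schwarzian derivative $\rho'''/\rho'-\frac32(\rho''/\rho')^2$ is nonzero. Indeed, the open set $\{\rho'\rho''\ne0\}$ is nonempty. If the Schwarzian vanished on one of its components, then $\rho(s)=A+B/(s-C)$ there, with $B\ne0$. By smoothness of $\rho$, that component could have no finite endpoint. It would then contain the pole $C$, which is impossible.

For $\epsilon\ne0$, define

$$\rho_\epsilon(s)=\frac{\rho(s_0+\epsilon s)-\rho(s_0)}{\epsilon\rho'(s_0)}=s+\alpha\epsilon s^2+\beta\epsilon^2s^3+O(\epsilon^3).\tag{5}$$

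The expansion is uniform on compact sets. The choice of $s_0$ means that $\alpha\ne0$ and $\beta\ne\alpha^2$.

**Lemma A.1 (Filters).** *For $u\in L^2$ and $a,b,c\in\mathbb R$, the one-layer outputs $\rho_\epsilon(au+bSu+c)$ converge to $au+bSu+c$ in $L^2$ as $\epsilon\to0$. Moreover, $u\rightsquigarrow\sum_jc_j\Pi_ju$ for every bounded real sequence $(c_j)$.*

*Proof.* The first claim follows from dominated convergence, since $|\rho_\epsilon(s)|\le\text{const}\cdot|s|$. By transitivity, $u\rightsquigarrow\tau(S)u$ for every real polynomial $\tau$ with only real roots.

Fix $J$, put $t_j=e^{-\lambda_j}$, and choose $\vartheta\in(t_{J+1},t_J)$. Define

$$\tau_N(t)=(t/\vartheta)^N\prod_{j\le J}(t-z_j),\qquad z_j=t_j-\frac{c_j(\vartheta/t_j)^N}{\prod_{i\le J,\,i\ne j}(t_j-t_i)}.$$

As $N\to\infty$, we have $z_j\to t_j$ and $\tau_N(t_j)\to c_j$ for $j\le J$. Also $\tau_N\to0$ uniformly on $[0,t_{J+1}]$. Hence $u\rightsquigarrow\sum_{j\le J}c_j\Pi_ju$. Now let $J\to\infty$. ∎

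Let $I$ be a compact interval. Call $\phi\in C(I)$ *admissible* if, as $\epsilon\downarrow0$, there are maps $s\mapsto s+\epsilon\phi(s)+o(\epsilon)$ on $I$ that are uniform limits of compositions of $\rho$ and affine maps. The error term is required to be uniform on $I$.

**Lemma A.2 (Perturbations of the identity).** *The admissible functions span a dense subspace of $C(I)$.*

*Proof.* Affine maps show that $1$ and $s$ are admissible, and (5) shows that $\alpha s^2$ is.

The $N$-fold iterate of $\rho_{t/(\alpha N)}$ is a consistent Euler scheme for $\dot s=s^2$. It converges to $M_t(s)=s/(1-ts)$ uniformly on compact subsets of $\{s:ts<1\}$. Put $\gamma=2(\beta-\alpha^2)\ne0$. By (5),

$$\rho_{-\sqrt\epsilon}\circ\rho_{\sqrt\epsilon}(s)=s+\epsilon\gamma s^3+o(\epsilon).$$

For small $|t|$ it follows that, on $I$,

$$M_{-t}\circ\rho_{-\sqrt\epsilon}\circ\rho_{\sqrt\epsilon}\circ M_t(s)=s+\epsilon\gamma\frac{s^3}{1-ts}+o(\epsilon).$$

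So the closed span contains $s^3/(1-ts)$ for all small $t$. Differentiating at $t=0$ shows that it contains every $s^k$ with $k\ge3$, and hence all polynomials. ∎

**Lemma A.3 (Using an empty frequency band).** *Let $P$ be $P_J$ or $\mathrm{Id}-P_J$, and let $Q=\mathrm{Id}-P$. If $p$ is bounded and $Pp=p$, then $p\rightsquigarrow Q\phi(p)$ for every Borel function $\phi$ that is bounded on the range of $p$.*

*Proof.* Choose $I$ to contain the range of $p$ in its interior. Let $\phi$ be admissible, let $\kappa\ne0$, and let $q=Qq$ be bounded. Starting from $p+q$, apply the filter $P+(\epsilon/\kappa)Q$, then the perturbation of the identity given by $\phi$, and then the filter $P+(\kappa/\epsilon)Q$. This gives

$$p+q\ \rightsquigarrow\ p+\tfrac\epsilon\kappa q\ \rightsquigarrow\ p+\tfrac\epsilon\kappa q+\epsilon\phi(p)+o(\epsilon)\ \rightsquigarrow\ p+q+\kappa Q\phi(p)+o(1).$$

Hence $p+q\rightsquigarrow p+q+\kappa Q\phi(p)$.

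The projection $Q$ preserves bounded functions, so this step can be repeated, starting from $q=0$. A final application of $Q$ gives $p\rightsquigarrow Q\phi(p)$ for every $\phi$ in the span of the admissible functions. By Lemma A.2, this span is dense in $L^2$ of the law of $p$. ∎

The next lemma removes the projection $Q$. It modulates the desired signal into the empty band, erases the original band, and then demodulates.

**Lemma A.4 (Arbitrary pointwise maps).** *For every $u\in L^2$ and every bounded Borel $\phi$, we have $u\rightsquigarrow\phi(u)$.*

*Proof.* By density, we may assume that $\phi$ is bounded and Lipschitz. Since $u\rightsquigarrow P_Ju$ and $\phi(P_Ju)\to\phi(u)$, it suffices to treat $p=P_Ju$. The case of constant $p$ is trivial.

If $p$ is not constant, its law has no atoms. To see this, suppose that $p-c$ vanishes on a set of positive measure. The gradient of a smooth function vanishes almost everywhere on its zero set. By induction, $p-c$ vanishes to infinite order at some point. So does each $\Pi_j(p-c)$, which is a polynomial in $\mathcal L$ applied to $p-c$. Unique continuation then gives $p=c$.

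Put $g=\phi(p)$ and $C=\sup|\phi|$, and fix $J'\ge J$. Consider the vector measure

$$B\mapsto P_{J'}\big[(g+C)\mathbf 1_B(p)\big]$$

on the Borel sets of $\mathbb R$. It is finite-dimensional and has no atoms. By Lyapunov's theorem its range is convex [23, Thm. 5.5], so some set $B$ has half of its total value. With $\chi=2\mathbf 1_B-1$, the function $v=(g+C)\chi(p)$ satisfies $P_{J'}v=0$ and $|v|=g+C$.

Lemma A.3 with $P=P_{J'}$ gives $p\rightsquigarrow v$. Lemma A.3 with $P=\mathrm{Id}-P_{J'}$ gives $v\rightsquigarrow P_{J'}(|v|-C)=P_{J'}g$. Now let $J'\to\infty$. ∎

## Appendix B. Auxiliary Results for Theorem IV.2

**Lemma B.1 (One point suffices).** *If $\{x\}$ is a class of a heat algebra $\mathcal A$, and $\mathcal A$ has full rank at $x$, then $\mathcal A=C(\mathcal M)$.*

*Proof.* Some $d$ elements of $\mathcal A$ form a chart on an open neighborhood $U$ of $x$. The union of the classes that meet $\mathcal M\setminus U$ is compact and does not contain $x$. Its complement $U'$ is a nonempty open set. The class of a point of $U'$ lies in $U$, so it is a single point. Hence $\mathcal A$ contains $C_c(U')$.

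An eigenfunction orthogonal to $C_c(U')$ vanishes on $U'$ and is therefore zero. Thus $E_j=\Pi_jC_c(U')\subset\mathcal A$ for every $j$. The eigenfunctions span a dense subspace of $C(\mathcal M)$. ∎

**Lemma B.2 (A zero–one law).** *If $\mathcal A(\mathcal XW_0)=C(\mathcal M)$ for one $W_0\in\mathbb R^{F\times r}$, then the same holds for almost every $W\in\mathbb R^{F\times r}$.*

*Proof.* Consider expressions $\Theta$ built from $r$ variables and $1$ by linear combinations, products and $S$. Their values $\Theta(\mathcal XW_0)$ form a dense subspace of $C(\mathcal M)$. So for each $j$ there are expressions $\Theta_i$ such that the functions $\Pi_j\Theta_i(\mathcal XW_0)$ form a basis of $E_j$.

The determinant of the functions $\Pi_j\Theta_i(\mathcal XW)$ in this basis is a nonzero polynomial in $W$. Outside its zero set, $E_j\subset\mathcal A(\mathcal XW)$. The union of these zero sets over $j$ is null. ∎

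**Lemma B.3 (Marking a point).** *Every nondegenerate pair is a limit of nondegenerate pairs $(x,w)$ such that $\{x\}$ is a class of every heat algebra containing $h_w$.*

*Proof.* After a small perturbation of the pair, $h_w$ is a Morse function. For nearby $w$, its critical points are finitely many distinct points $x_i(w)$, which depend smoothly on $w$. The critical value $c_i(w)=h_w(x_i(w))$ has gradient $x_i(w)$. So for $i\ne j$ the function $c_i-c_j$ has nonzero gradient, and a further small perturbation makes all critical values distinct.

The functions $h_w$ and $\Gamma(h_w,h_w)$ then distinguish each critical point from every other point of $\mathcal M$. ∎

## Appendix C. Auxiliary Results for Theorem IV.3

A *submetry* is a map between metric spaces that sends each closed ball onto the closed ball of the same radius about the image of its center. We use three published facts.

- **Varadhan's formula** [24, Ch. 5]. The heat kernel $p_t$ of a closed connected manifold satisfies $-4t\log p_t(x,y)\to\operatorname{dist}(x,y)^2$ uniformly as $t\to0$.
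- **Discrete submetries** [18, Thms. 1.2 and 2.8]. A submetry with discrete fibers from a complete Riemannian manifold is a covering of Riemannian orbifolds. If the manifold is simply connected, the group of isometries that preserve each fiber acts transitively on each fiber.
- **Subgroups** [25]. A compact Lie group has countably many conjugacy classes of closed subgroups.

**Lemma C.1.** *If the isometry group of $\mathcal M$ is finite, then only countably many heat algebras have full rank at some point.*

*Proof.* Let $\mathcal A$ be a heat algebra with full rank at $y$, and let $Y$ be the class of $y$.

*Step 1: the classes are equidistant.* Let $a\in\mathcal A$ be nonnegative and nonzero. Varadhan's formula gives

$$-4t\log(e^{-t\mathcal L}a)(x)\to\operatorname{dist}(x,\{a>0\})^2.$$

The right side is therefore constant on classes.

Since $\mathcal A$ is separable, each class $Z$ is the zero set of some nonnegative $b\in\mathcal A$. Take $a=\max(\epsilon-b,0)$ and let $\epsilon\to0$. This shows that $\operatorname{dist}(\cdot,Z)$ is constant on classes. Consequently, the distance between classes is a metric, and the map from $\mathcal M$ to its space of classes is a submetry.

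*Step 2: the classes are finite.* Choose smooth $a_1,\dots,a_d\in\mathcal A$ with independent gradients at $y$. The function $\det(\Gamma(a_i,a_j))$ lies in $\mathcal A$, so $a=(a_1,\dots,a_d)$ is a local chart at every point of $Y$. Since $a$ is constant on the compact set $Y$, this set is finite, say $Y=\{y_1,\dots,y_k\}$.

Choose $s>0$ below the injectivity radius, such that $a$ is injective on each closed ball $\bar B(y_i,s)$. By Step 1, a class within distance $s$ of $Y$ lies in the union of these balls. It therefore has at most $k$ points.

Now let $Z$ be a class at distance $t>s$ from $Y$. Take a shortest unit-speed geodesic from $Y$ to $Z$, and let $Z'$ be the class of its point at time $s$. Join any $z\in Z$ to a nearest point $z'\in Z'$, and join $z'$ to a nearest point $y_i\in Y$. By Step 1, this path has length $(t-s)+s=\operatorname{dist}(z,Y)$, so it is an unbroken geodesic. It is determined by the pair $(y_i,z')$. Hence $Z$ has at most $k^2$ points.

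*Step 3: the classes come from a group.* Write $\mathcal M=\widetilde{\mathcal M}/\Lambda$, where $\widetilde{\mathcal M}$ is the universal cover. The map from $\widetilde{\mathcal M}$ to the space of classes is a submetry with discrete fibers. So its fibers are the orbits of the group $\Lambda'\supset\Lambda$ of isometries that preserve each of them.

The group $\Lambda'$ is closed and has discrete orbits. It is therefore discrete, and its point stabilizers are finite. By Step 2, each $\Lambda'$-orbit is a finite union of $\Lambda$-orbits. Thus $\Lambda$ has finite index in $\Lambda'$, and some finite-index subgroup $\Lambda_0\subset\Lambda$ is normal in $\Lambda'$.

Let $G$ be the isometry group of the closed manifold $\widetilde{\mathcal M}/\Lambda_0$. It is a compact Lie group, with finite subgroups $D=\Lambda/\Lambda_0$ and $B=\Lambda'/\Lambda_0\supset D$. The pair $(\Lambda_0,B)$ determines the classes, and hence $\mathcal A$.

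*Step 4: counting.* The group $\Lambda$ is finitely generated, so there are countably many choices of $\Lambda_0$. Fix one; this fixes $G$ and $D$. There are countably many choices for the conjugacy class of $B$. Fix a representative $B_0$.

Each $g\in G$ with $gB_0g^{-1}\supset D$ defines a homomorphism $D\to B_0$ by $\delta\mapsto g^{-1}\delta g$. There are finitely many such homomorphisms. Two elements that define the same one differ by an element of the centralizer of $D$ in $G$.

This centralizer acts by isometries on the quotient by $D$, which is $\mathcal M$, and the kernel of the action lies in $D$. Since the isometry group of $\mathcal M$ is finite, so is the centralizer. Hence only finitely many conjugates of $B_0$ contain $D$, and there are countably many pairs $(\Lambda_0,B)$. ∎
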